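# STOCHASTIC DUELS AGAINST MANY OPPONENTS: LETHAL DOSE AND THE BEST ORDER OF FIRE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A duelist who is killed by one hit faces $n$ opponents at once. All times between hits are exponential, and each opponent must receive a prescribed number of hits, its lethal dose. This paper determines how hard it is to choose the order of fire.

When the opponents have a common dose, the problem is NP-hard, but it has a pseudo-polynomial exact algorithm and a fully polynomial approximation scheme. When any two different doses are allowed, it is strongly NP-hard. With two doses and rates given in binary, it is also NP-hard to come within a factor $2^{n^{1-\varepsilon}}$ of the best win probability.

## INTRODUCTION

The theory of stochastic duels begins with Williams and Ancker [14], and its early results are surveyed in Ancker [1]. Bhashyam [3] allowed for armor by requiring several hits for a kill, and found the win probabilities of two such contestants. A contestant with several opponents must also decide whom to attack first.

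Friedman [4] posed this question in 1977 for opponents that fall to a single hit. It is known as the one-against-many battle. He and Kikuta [8] gave conditions for an order to be optimal, and Lin [11] returned to it in his study of duels between mixed forces. The deterministic Lanchester version is solved by a fixed priority rule [12]. For the stochastic version I know of no earlier efficient algorithm and no earlier proof of hardness.

The present paper settles the problem for every fixed finite set of permitted doses. It assumes exponential firing and a lone duelist who is killed by one hit.

(a) With a common dose $R$ and integer rates, an optimal order can be found in time polynomial in the input length and the opponents' total hitting rate. An order achieving $1-\varepsilon$ times the best win probability can be found in time polynomial in the input length, $R$ and $1/\varepsilon$ (Theorem 2).

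(b) With rates in binary, exact optimization is NP-hard for every common dose, including Friedman's case $R=1$ (Theorem 3).

(c) With two different doses, for example one hit and two hits, neither algorithm in (a) has a counterpart unless P = NP. With rates in binary, even a factor $2^{n^{1-\varepsilon}}$ is NP-hard to achieve (Theorem 4).

The problem can be viewed as sequencing jobs on one machine. The best earlier guarantee known to me comes from that subject. For fixed $\varepsilon$, Höhn, Mestre and Wiese [6] find in polynomial time a sequence whose cost is at most the optimum when the machine is made faster by the factor $1+\varepsilon$. For doses $R_j$ this yields the best win probability to within a factor $(1+\varepsilon)^{\sum R_j}$. Result (a) removes this exponential loss for a common dose. Result (c) shows that for two doses the exponent cannot be lowered to $n^{1-\varepsilon}$.

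Several of the methods also have precedents in sequencing. Splitting an optimal sequence at its longest job is Lawler's idea [10]. The passage from adjacent to distant interchanges was studied for other costs by Vásquez [13] and by Bansal, Dürr, Thang and Vásquez [2]. Encoding a partition problem by left-or-right choices under a quadratic cost goes back at least to Kubiak [9].

## STATEMENT OF THE MODEL

Duelist A faces opponents $1,\dots,n$, and ammunition is unlimited. While A aims at $j$, he hits it at rate $\lambda_j>0$. Opponent $j$ is killed by the $R_j$-th hit. Until then it hits A at rate $\theta_j>0$, which we call its *threat*. Each rate is a firing rate multiplied by a hit probability.

A sees every hit and may change targets at any moment. He wins if he kills every opponent before he is hit. His best win probability is denoted by $W^*$.

The rates are rational. Multiplying all of them by one number changes nothing, so they may be taken to be integers. We write $\theta(U)$ for the total threat of a set $U$, and $\Theta$ for that of all the opponents. A geometrically distributed dose, as in [3], is equivalent to dose one with a reduced $\lambda_j$.

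It is convenient to record kills backwards. A *list* is an ordering of the opponents whose first member is killed last. Given a list, let $S_j$ be the total threat of the opponents preceding $j$. This is the threat that remains after $j$ is killed. Put $C_j=S_j+\theta_j$.

**LEMMA 1:** It is optimal to kill the opponents one at a time in a fixed order. The win probability of a list is

$$W=\prod_{j=1}^n\left(1+\frac{C_j}{\lambda_j}\right)^{-R_j}. \tag{1}$$

**PROOF:** Suppose the surviving threat is $c$. If the next hit by either side occurs while A aims at $j$, it is A's hit with probability $\lambda_j/(\lambda_j+c)$. By induction on the number of hits still needed, A does best to keep one target until the next hit.

An optimal strategy is therefore a sequence of intended hits, and its value is the product of these probabilities. Move all hits on each opponent next to the final hit on that opponent. The order of kills is unchanged and no factor decreases. The resulting product is (1). Q.E.D.

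**EXAMPLE:** Let the doses be one, and let opponents $a,b,c$ have $(\theta,\lambda)=(1,8),(2,2),(2,1)$. Against $a$ and $b$ alone, A should kill $a$ first, since $4/11>16/45$. Against all three, the unique best order of kills is $b,a,c$, with $W=16/231$. Thus no fixed ranking of opponents solves the problem.

## FORMULATION AND SOLUTION

Define

$$g_j(s)=\log(s+\lambda_j+\theta_j),\qquad I_j(s)=\theta_j(s+\lambda_j+\theta_j).$$

By (1), an optimal list minimizes the cost $\sum_jR_jg_j(S_j)$. Comparing the linear functions $I_j$ is the usual test for interchanging two neighbors. For equal doses, the test remains valid however far apart the two opponents stand.

**THEOREM 1:** Let $R_i=R_j$ and $\theta_i\le\theta_j$. In every optimal list:

(a) if $i$ precedes $j$, then $I_i(S_j-\theta_i)\le I_j(S_j-\theta_i)$;

(b) if $j$ precedes $i$, then $I_j(S_j)\le I_i(S_j)$.

**PROOF:** Put $\rho=\theta_i/\theta_j$ and $D=I_j-I_i$. The function $D$ is nondecreasing. The quantity

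$$\Phi(s)=g_j(s)+g_i(s+\theta_j)-g_i(s)-g_j(s+\theta_i)
=\log\frac{1+\theta_i\theta_j/I_i(s)}{1+\theta_i\theta_j/I_j(s)}$$

has the sign of $D(s)$. Let $B$ be the block between $i$ and $j$, possibly empty, and let $b=\theta(B)$.

(a) The list contains $i,B,j$. Put $s=S_i$. Replace this segment by $j,B,i$ with probability $\rho$, and by $B,j,i$ otherwise.

The values $S_k$ in $B$ are shifted by $\theta_j-\theta_i$ or by $-\theta_i$, and the mean shift is zero. Each $g_k$ is concave, so the mean cost of $B$ does not increase. The mean change in the cost of $i$ and $j$, divided by their common dose, is

$$\begin{aligned}
&\Phi(s+b)+[g_i(s+b)-g_i(s)]-\rho\,[g_j(s+b)-g_j(s)]\\
&\qquad=\Phi(s+b)+\theta_i\int_s^{s+b}\left(\frac1{I_i(t)}-\frac1{I_j(t)}\right)dt .
\end{aligned}$$

If $D(s+b)<0$, then $D<0$ throughout the interval and this change is negative, contrary to optimality. Since $s+b=S_j-\theta_i$, (a) follows.

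(b) The list contains $j,B,i$. Put $s=S_j$. Replace this segment by $i,B,j$ with probability $\rho$, and by $i,j,B$ otherwise. The mean shift of $B$ is again zero. The corresponding change for $i$ and $j$ is

$$-\Phi(s)-\theta_i\int_s^{s+b}\left(\frac1{I_i(t)+\theta_i\theta_j}-\frac1{I_j(t)+\theta_i\theta_j}\right)dt .$$

This is negative if $D(s)>0$, which proves (b). Q.E.D.

Suppose now that all doses equal $R$. Number the opponents by increasing $\theta_j$, breaking ties by increasing $\lambda_j$. For $i<j$, let $t_{ij}$ be the root of $I_j-I_i$ if $\theta_i<\theta_j$, and let $t_{ij}=-\infty$ otherwise.

Choose an optimal list in which identical opponents appear in numerical order. Theorem 1 then gives, for all $i<j$,

$$i\text{ precedes }j\quad\text{if and only if}\quad t_{ij}<S_j. \tag{2}$$

The single number $S_j$ thus determines the side of $j$ on which every lower-numbered opponent stands.

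## EVALUATION OF THE BEST WIN PROBABILITY

**THEOREM 2:** Suppose all doses equal $R$ and the rates are integers.

(a) An optimal list can be found in $O(n^5\Theta)$ arithmetic operations.

(b) For $0<\varepsilon<1$, a list with $W\ge(1-\varepsilon)W^*$ can be found in $O(Rn^7\varepsilon^{-1}\log 2\Theta)$ arithmetic operations.

In both cases the operands are rationals of polynomial length.

**PROOF:** For real $t$, put

$$E(j,t)=\{i<j:t_{ij}<t\},\qquad L(j,t)=\{i<j:t_{ij}\ge t\}.$$

For each $j$ there are at most $j$ different sets of either kind. Let $\mathcal U$ consist of all intersections $Y\cap Y'$, where $Y$ is the full set or some $L(j,t)$, and $Y'$ is the full set or some $E(j',t')$. Then $|\mathcal U|=O(n^4)$.

For nonempty $U\in\mathcal U$ with largest member $j$, a *split* is a pair

$$U^-=U\cap E(j,t),\qquad U^+=U\cap L(j,t)$$

whose two parts both belong to $\mathcal U$. Each $U$ has at most $n$ splits, and all of them can be tabulated in $O(n^6)$ steps. Define $V(\emptyset,s)=1$ and

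$$V(U,s)=\min_{\text{splits}}\;V(U^-,s)\left(1+\frac c{\lambda_j}\right)V(U^+,c),
\qquad c=s+\theta(U^-)+\theta_j . \tag{3}$$

An empty minimum is infinite. Every complete sequence of splits starting from $(\{1,\dots,n\},0)$ produces a list and assigns it the value $\prod_j(1+C_j/\lambda_j)$.

We show that the optimal list in (2) is among those produced. Call a segment of it *closed* if each of its two outside neighbors, where present, has a higher number than every member of the segment. By (2), a closed segment with left neighbor $j$ and right neighbor $j'$ consists exactly of

$$L(j,S_j)\cap E(j',S_{j'}).$$

A missing neighbor contributes the full set. Hence every closed segment belongs to $\mathcal U$.

The whole list is closed. Removing the largest member of a closed segment leaves two closed segments, and by (2) these form a split. Therefore

$$W^*=V(\{1,\dots,n\},0)^{-R}.$$

All arguments $s$ reached in (3) are integers between $0$ and $\Theta$. Since $\Theta\ge n$, this proves (a).

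For (b), let $\delta$ be the largest number of the form $2^{1-b}$, with $b$ an integer, not exceeding $\varepsilon/(Rn^2)$. In the last factor of (3), round $c$ down to its $b$ leading binary digits. This multiplies $c$ by at least $1-\delta$, and leaves $O(\delta^{-1}\log2\Theta)$ possible arguments.

The available splits do not depend on $s$, so the same lists are produced. For each of them, the number used in place of $C_j$ lies between $(1-\delta)^nC_j$ and $C_j$. The computed product therefore lies between $(1-\delta)^{n^2}$ times the true product and the true product. The list selected satisfies

$$W\ge(1-\delta)^{Rn^2}W^*\ge(1-\varepsilon)W^*.$$

Q.E.D.

## THE CASE WHEN A HITS MUCH FASTER THAN HIS OPPONENTS

When A's rates are large, they can be chosen so that all lists have the same win probability to first order. The second-order term can then represent a combinatorial problem. Both hardness results come from this construction.

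Fix doses $R\le R'$. Implied constants may depend on them.

A *chord system* is a row of $2m$ adjacent slots. Each slot has dose $R$ or $R'$ and has width equal to its dose. Its position is its midpoint. The slots are paired into $m$ chords, subject to two conditions:

(a) the two ends of a chord have the same dose;

(b) two chords of the same dose are nested or disjoint.

Chord $e$ has ends $l_e<r_e$, length $d_e=r_e-l_e$, an integer weight $w_e\ge0$ and an integer bias $b_e$. Let $\nu(e,f)$ be the number of ends of $e$ lying strictly inside $f$. For signs $z_e=\pm1$, put $u_e=w_ez_e$ and

$$F(z)=\sum_e\sum_{f\ne e}d_e\,\nu(e,f)\,u_eu_f+\sum_eb_ez_e. \tag{4}$$

The values of $F$ are multiples of $1/2$. Let $X=2+m+\max_e(w_e+|b_e|)$.

**LEMMA 2:** In time polynomial in $m$ and $\log X$, one can construct a duel with $4m+1$ opponents, doses in $\{R,R'\}$, integer rates at most $X^{O(1)}$, and $W^*\ge1/2$. There is a number $\gamma\ge X^{-O(1)}$ such that a minimizer of $F$ can be read from any list with $W\ge(1-\gamma)W^*$.

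**PROOF:** Picture a list as consecutive intervals of lengths $\theta_j$, with midpoints $M_j=S_j+\theta_j/2$. We first represent $F$ by a cost of the form

$$Q=\sum_j\left[\theta_j\left(1-\frac{\theta_j}{R_j}\right)M_j^2+\beta_jM_j\right]+\text{constant}, \tag{5}$$

in which the $\beta_j$ may be chosen freely. We then represent $Q$ by a duel.

Let $\alpha$ be the reciprocal of a sufficiently high fixed power of $X$. The notation $O^*(y)$ means a bound $X^{O(1)}y$ whose exponent does not depend on the small parameter being chosen.

*Step 1: the opponents.* Insert spaces of width $\alpha$ between the slots and at both ends of the row, and let the row start at zero. During this proof $l_e$ and $r_e$ denote the shifted positions. For each of the $2m+1$ spaces create a *marker*, an opponent with dose $R$ and threat $\alpha$. Let $\mu_k$ be the midpoint of the $k$-th space.

Put $h_e(t)=(t-l_e)(t-r_e)$ and $c=1+\max_ew_e$. Define

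$$q_e=c\,h_e+2c\sum_fh_f,$$

where the sum is over chords of the same dose that strictly contain $e$. Create two *items* $e^+$ and $e^-$, which are opponents with the dose of $e$. Give them the polynomials

$$q_{e^\pm}=q_e\mp w_eh_e.$$

If the polynomial of item $j$ has leading coefficient $\kappa_j$, give it the threat $\theta_j=R_j-\alpha^2\kappa_j$. Now set

$$Q=\sum_{\text{markers}}\alpha\left(1-\frac\alpha R\right)(M_k-\mu_k)^2
+\sum_{\text{items}}\left[\alpha^2\left(1-\frac{\alpha^2\kappa_j}{R_j}\right)q_j(M_j)+\alpha^4\xi_jM_j\right]. \tag{6}$$

The numbers $\xi_j=O^*(1)$ are specified in Step 3. The leading coefficients in (6) agree with those in (5).

*Step 2: the form of a good list.* Consider a list with $Q\le\min Q+\alpha^4/8$. The item terms are $O^*(\alpha^2)$ in every list. Placing the markers in their spaces and the items at the ends of their own chords gives $Q=O^*(\alpha^2)$. Hence, in the list considered, every marker is within $1/10$ of its $\mu_k$.

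The markers are therefore in order, and the $2m$ gaps between them have lengths within $1/5$ of the slot widths. No gap is empty, so each holds exactly one item. That item has the dose of the slot. All midpoints are now within $O^*(\alpha^2)$ of their nominal positions. If item $j$ occupies the slot at $t_j$, then

$$Q=\alpha^2\sum_jq_j(t_j)+O^*(\alpha^4).$$

For a slot at $t$, put $\pi(t)=2c\sum_f\min\{0,h_f(t)\}$, summed over chords having the dose of the slot. Each $q_j$ is a combination of these $h_f$ with coefficients in $[0,2c]$. Thus $q_j(t)\ge\pi(t)$ term by term.

Suppose $j$ belongs to chord $e$. By condition (b), equality holds at $l_e$ and $r_e$. At any other slot the difference is at least $|h_e(t)|\ge1$, because the coefficient of $h_e$ lies in $[1,2c-1]$. Since $\sum_j\pi(t_j)$ is fixed, every item must occupy an end of its own chord.

*Step 3: the cost of such a list.* Describe the list by putting $z_e=+1$ if $e^+$ is at $l_e$, and $z_e=-1$ otherwise. The item at $t\in\{l_e,r_e\}$ has midpoint

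$$t+\alpha^2\Big[\Delta(t)+\tfrac12u_e+\sum_{f:\;l_f<t<r_f}u_f\Big],$$

where $\Delta(t)=O^*(1)$ does not depend on $z$. At either end, the derivative of that item's polynomial is $q_e'(t)+(r_e-l_e)u_e$.

Expand (6) about the nominal positions. The markers contribute $O^*(\alpha^5)$. The terms of order $\alpha^4$ that involve two different signs form the double sum in (4), up to a further error $O^*(\alpha^5)$ in $Q$.

Apart from the $\xi_j$ terms, the other terms of that order form an explicit affine function of $z$ with coefficients $O^*(1)$. Take $\xi_{e^-}=0$. The number $\xi_{e^+}$ adds $-\xi_{e^+}(r_e-l_e)/2$ to the coefficient of $z_e$, and we choose it to make that coefficient $b_e$. Then

$$Q=\text{constant}+\alpha^4\,[F(z)+O^*(\alpha)].$$

Distinct values of $F$ differ by at least $1/2$. So every list with $Q\le\min Q+\alpha^4/8$ gives a minimizer of $F$.

*Step 4: A's hitting rates.* Now fix $\alpha$ and read the $\beta_j$ from (5) and (6). Let $\eta$ be the reciprocal of a much higher fixed power of $X$. Put $\beta_j'=\beta_j+\theta_j^3/R_j$, and let $\lambda_j$ be the multiple of $\eta$ nearest to

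$$\frac{R_j}{\eta\theta_j}-\frac{R_j\beta_j'}{2\theta_j^2}.$$

These rates are positive, and

$$R_j\log\left(1+\frac{C_j}{\lambda_j}\right)
=\eta\,\theta_jC_j+\frac{\eta^2}2\left(\beta_j'C_j-\frac{\theta_j^2}{R_j}C_j^2\right)+O^*(\eta^3).$$

Integrating $t$ and $t^2$ over $[0,\Theta]$ shows that

$$\sum_j\theta_jM_j=\frac{\Theta^2}2,\qquad
\sum_j\theta_jM_j^2=\frac{\Theta^3}3-\sum_j\frac{\theta_j^3}{12}$$

for every list. Substituting $C_j=M_j+\theta_j/2$, we obtain

$$-\log W=\text{constant}+\tfrac12\eta^2Q+O^*(\eta^3).$$

Take $\gamma=\eta^2\alpha^4/100$, with $\eta$ small enough that the error term is at most $\gamma$. Then $W\ge(1-\gamma)W^*$ implies

$$Q-\min Q\le 8\gamma/\eta^2<\alpha^4/8.$$

Also $-\log W=O^*(\eta)$, so $W^*\ge1/2$. Finally, multiplying all rates by $1/\eta$ makes them integers of size $X^{O(1)}$. Q.E.D.

We need one identity. For the chords of a single dose, let

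$$\delta(t)=\sum_{e:\;l_e<t<r_e}u_e.$$

If $e$ lies inside $f$, then $\nu(e,f)=2$ and $\nu(f,e)=0$. Hence the part of the double sum (4) involving only these chords equals

$$\int\delta(t)^2\,dt-\sum_ed_ew_e^2. \tag{7}$$

The second term does not depend on $z$.

## PARTICULAR CASES

### CASE 1: A common lethal dose

**THEOREM 3:** For each fixed $R\ge1$, finding an optimal list is NP-hard when all doses equal $R$ and the rates are given in binary.

**PROOF:** Given positive integers $a_1,\dots,a_N$ with sum $D$, it is NP-complete to decide whether $\sum s_ka_k=0$ for some signs $s_k$ [5]. Put $H=2ND^2$ and $K=100N^2HD$.

Take $3N$ nested chords of dose $R$ with zero biases. From the outside inwards, give the $k$-th triple the weights

$$K+Ha_k,\qquad 2K,\qquad K-Ha_k+a_k.$$

Let $\delta_i$ be the sum of $u_e$ over the outermost $i$ chords. By (7), minimizing $F$ is the same as minimizing

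$$G=\sum_{i<3N}\delta_i^2+\tfrac12\delta_{3N}^2.$$

Write $\delta_i=Kn_i+r_i$, where $n_i$ is the corresponding signed sum of $1,2,1,1,2,1,\dots$. Then $|n_i|\le4N$ and $|r_i|\le3HD$. Dropping all $r_i$ changes $G$ by at most

$$72N^2KHD+27NH^2D^2<K^2.$$

The integer $n_i$ is even exactly when $3$ divides $i$. Thus $\sum_{i<3N}n_i^2+\frac12n_{3N}^2$ equals $2N$ if every triple has signs $(s_k,-s_k,s_k)$, and is at least $2N+2$ otherwise. Every minimizer of $G$ therefore has this pattern.

For such signs put $y_k=\sum_{i\le k}s_ia_i$, with $y_0=0$. The three partial sums of the $k$-th triple are

$$y_{k-1}+s_k(Ha_k+K),\qquad y_{k-1}+s_k(Ha_k-K),\qquad y_k.$$

Using $2\sum_ks_ka_ky_{k-1}=y_N^2-\sum_ka_k^2$, we find

$$G=\text{constant}+2Hy_N^2+\Big[3\sum_{k<N}y_k^2+\tfrac12y_N^2\Big].$$

The bracket lies between $0$ and $3ND^2<2H$. Hence a minimizer has $y_N=0$ whenever that value is attainable.

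Here $\log X$ is polynomial in the input length. By Lemma 2, an optimal list decides the partition problem. Q.E.D.

### CASE 2: Two different lethal doses

Chords of different doses may cross. This allows a planar graph to be represented with small numbers.

**THEOREM 4:** Fix positive integers $R<R'$, and allow only these two doses.

(a) Finding an optimal list is NP-hard even when all rates are integers bounded by a polynomial in $n$. For some constant $C$, the same holds for finding a list with $W\ge W^*-n^{-C}$.

(b) For each fixed $0<\varepsilon<1$, with rates given in binary, finding a list with $W\ge2^{-n^{1-\varepsilon}}W^*$ is NP-hard.

**PROOF:** Finding a largest independent set in a planar graph is NP-hard [5]. We also use a result of Kaufmann and Wiese [7]. After subdividing each edge of a planar graph at most once, one can place the vertices on a line and draw each edge as an arc above or below it, without crossings. This takes polynomial time.

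Replace each subdivision vertex by two consecutive vertices joined by an edge, ordered so that no crossing arises. Subdividing an edge twice raises the independence number by exactly one. The problem therefore remains NP-hard for graphs given with such a drawing.

*Step 1: a problem in signs.* Give a sign $s_v$ to each vertex and a sign $s_{uv}$ to each upper edge. We call these variables *spins*. Put

$$J(s)=\sum_{\text{lower }uv}s_us_v+\sum_{\text{upper }uv}s_{uv}(s_u-s_v)+\sum_v(\deg v-1)s_v .$$

The minimum of $s_{uv}(s_u-s_v)$ over $s_{uv}$ is $s_us_v-1$. After these minimizations, with $Y=\{v:s_v=1\}$,

$$J=4\,(\text{number of edges within }Y)-2|Y|+\text{constant}.$$

A minimizer of $J$ thus gives a largest independent set.

Replace each vertex by a row of *sites*. The first two belong to $s_v$. They are followed by one site for each upper edge at $v$, ordered so that the upper arcs do not cross. Every spin now has two sites, and the intervals spanned by different spins are nested or disjoint.

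Represent each product in $J$ by a *link*. A lower edge joins the first sites of its two vertices. A product $s_{uv}s_v$ joins the first site of $v$ to the site of $s_{uv}$ at $v$. Links may share sites but do not cross, and each joins two different spins. Let $\sigma_f=\pm1$ be the coefficient in $J$ of link $f$.

Let $P$ be the number of sites plus the number of links. We may assume $P$ is large. Put

$$Z=P^3,\qquad \Lambda=2RP^6,\qquad K=P^{14}.$$

*Step 2: the chord system.* Join the two sites of each spin by $2P+1$ nested chords of dose $R$, with weights

$$K,\,2K,\,2K,\,\dots,\,2K,\,K.$$

Their ends leave $2P$ gaps in each site. Give the outermost chord the bias $K\Lambda Z$ times the linear coefficient of that spin in $J$. All other biases are zero.

Make each link a chord of dose $R'$, with a weight $w_f\le Z$ to be chosen. For each of its ends, reserve two adjacent gaps in the appropriate site. Order the reserved pairs so that the links remain nested or disjoint. The end will be placed in one of its two gaps.

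Between consecutive sites insert $P^6$ chords of dose $R$ and weight zero, each on two adjacent slots. Every slot of the $i$-th site then has position $(i-1)\Lambda+O(P^2)$.

*Step 3: the signs within a spin alternate.* Apply (7) to the chords of dose $R$. The integer $\delta(t)/K$ is odd in the gaps within sites and even elsewhere. The integral is therefore smallest when $|\delta|=K$ in those gaps and $\delta=0$ elsewhere. This happens exactly when the signs alternate along the nested chords of every spin.

Any other pattern raises the integral by at least $4K^2$. All remaining terms of $F$ total $O(P^4\Lambda ZK)=O(K^2/P)$. Hence the signs alternate in every minimizer, and (7) has the same value for all alternating patterns.

Identify each spin with the sign of its outermost chord. For the set $G$ of chords of a spin $s$, we have $\sum_{e\in G}u_e=0$. Its contribution $\delta_G$ to $\delta$ vanishes outside its two sites, and alternates between $Ks$ and $-Ks$ in their gaps.

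*Step 4: the effect of a link.* The terms of (4) joining link $f$ to $G$ equal $u_f$ times

$$d_f\,[\delta_G(l_f)+\delta_G(r_f)]+\sum_{e\in G}u_e\,d_e\,\nu(e,f). \tag{8}$$

Replace each $d_e$ by the length $d_G$ of the outermost chord, with a total error $O(KP^3)$. A site of $G$ lying wholly inside or outside $f$ then contributes zero. So (8) vanishes, up to this error, unless $f$ has an end $t$ in a site of $G$.

In that case the site contributes $\pm d_G\delta_G(t)$ to the sum. The minus sign occurs when $f$ and $G$ extend from the site in the same direction. Thus (8) becomes $\delta_G(t)(d_f\pm d_G)$. In either case

$$|d_f\pm d_G|=k\Lambda+O(P^2),$$

where $k\ge1$ is the distance, counted in sites, between the other end of $f$ and the other site of $G$.

If $f$ joins spins $s$ and $s'$, its terms with all the spins therefore total

$$z_fw_fK\,[\Lambda(\tau ks+\tau'k's')+O(P^4)],$$

where $1\le k,k'\le P$ and $\tau,\tau'=\pm1$. Moving an end to its other reserved gap reverses the corresponding sign $\tau$ or $\tau'$. Choose the gaps so that $\tau\tau'=-\sigma_f$, and put $w_f=\lceil Z/\min(k,k')\rceil$. Observe that

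$$\min_{z_f}\;z_f(\tau ks+\tau'k's')=-\max(k,k')+\sigma_f\,ss'\min(k,k').$$

The terms joining two links total $O(P^3\Lambda Z^2)$. Minimizing over all link signs and including the biases, we obtain

$$\min_{\text{link signs}}F=\text{constant}+K\Lambda Z\,[J(s)+O(1/P)].$$

Since $J$ is integer-valued, a minimizer of $F$ gives a minimizer of $J$.

The size of this chord system and all its numbers are polynomial in $P$. Lemma 2 now gives a duel with polynomially bounded rates, $W^*\ge1/2$ and $\gamma\ge n^{-O(1)}$. Any list with $W\ge W^*-\gamma/2$ yields a largest independent set. This proves (a).

*Step 5: enlarging the gap.* Let the duel just constructed have $n_0$ opponents, total threat $\Theta_0$ and value $W_0$. Combine $N=\lceil(2n_0/\gamma)^{1/\varepsilon}\rceil$ copies of it, so that $n=n_0N$. Multiply all rates in the $i$-th copy by $T^i$, where $T=4R'n\Theta_0$. The description has polynomial length.

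Suppose A kills the copies from the fastest to the slowest, each in its optimal order. In the units of any one copy, the slower copies add a threat of at most $2\Theta_0/T$. The original rates are at least one, so (1) gives

$$W^*\ge(1+2\Theta_0/T)^{-R'n}\,W_0^N\ge\tfrac12W_0^N.$$

Any list for the combined duel induces a list on each copy. By (1), its win probability is at most the product of theirs. If none of the induced lists achieves $(1-\gamma)W_0$, then, since $\gamma N\ge2n^{1-\varepsilon}$,

$$W\le e^{-\gamma N}W_0^N\le2e^{-2n^{1-\varepsilon}}W^*<2^{-n^{1-\varepsilon}}W^*.$$

A list meeting the guarantee in (b) therefore induces, on some copy, a list achieving $(1-\gamma)W_0$. The best induced list is found by evaluating (1), and it yields a largest independent set. Q.E.D.
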